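# Sharp dimension dependence in uniform bounds for k-NN density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dasgupta and Kpotufe bound the k-NN density estimate from above and below, for any density on $\mathbb R^d$, simultaneously at all points that meet a local continuity condition. Their relative error is of order $\sqrt{d\log n/k}$. We determine the best possible relative error in both bounds, up to absolute constants, for every $d$ and every $k$ between an absolute constant and $n^{9/10}$. For the bound from above it is $\sqrt{(\log n+d\log\log n)/k}$. The bound from below and the two-sided bound are dimension-free: they hold with error $O((\log^2 n/k)^{1/3})$, and the cube root is exact in high dimension. A smoothed estimate improves this to $O(\log n/\sqrt k)$. In dimension $d\ge\log^2 n$, no estimator improves the two-sided bound further by more than a factor of order $\sqrt{\log\log n}$.

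## 1 Introduction

We ask how far the finite sample bounds of Dasgupta and Kpotufe [1] for k-nearest neighbor (k-NN) density estimation can be improved.

Those bounds make no global assumption on the density $f$. On one event of high probability, the estimate $f_k(x)$ is accurate at every $x\in\mathbb R^d$ around which $f$ varies little at the scale of $k$ neighbors. Uniformity in $x$ comes from a Vapnik-Chervonenkis (VC) inequality for balls. It requires $k\gtrsim d\log n$ and gives a relative error of order $\sqrt{d\log n/k}$.

Since balls have VC dimension $d+1$, one might expect $k\gtrsim d$ to be necessary. We show that this is true of only one of the two bounds. A ball on which $f$ is bounded below lies in a level set of $f$, and level sets have limited volume. This alone limits the complexity of the relevant balls in every dimension, so that $k\gtrsim\log^2 n$ neighbors suffice. The rate in $k$ then changes from a square root to a cube root. Uniform densities on convex bodies show that our bounds for $f_k$ are sharp for $k\le n^{9/10}$.

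Section 2 describes the results and earlier work, and Section 3 fixes notation. Section 4 proves the matching bounds for $f_k$. Section 5 treats other estimators.

## 2 Overview of results and related work

### 2.1 Rates for k-NN density estimates

The estimate goes back to [2]. Strong uniform consistency was shown in [3], and one-dimensional uniform rates in [4]. The bounds of [1] rest on a relative VC inequality from [5], and have been applied to modal-set estimation [6]. Zhao and Lai [7] obtain a uniform stochastic error of order $\sqrt{\log n/k}$ in fixed dimension, under global regularity conditions and without tracking $d$ in the constants. The requirement $k\gtrsim d\log n$ also appears in recent uniform bounds for k-NN regression [8]. We know of no earlier improvement of the dependence on $d$ at the generality of [1].

Write $\ell=\log n$, fix the confidence level, and let $\ell^2\lesssim k\le n^{9/10}$. This range includes the choice $k\asymp n^{4/(4+d)}$ of [1] whenever that exceeds $\ell^2$. Theorems 1 and 2 give the following orders for the best relative error, whenever they are below a small constant. The theorems also cover the dimensions between the first two rows.

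| Dimension | Bound from below, and two-sided bound | Bound from above alone |
|---|---|---|
| $d\le \ell^{3/2}$ | $\sqrt{(\ell+d\log\ell)/k}$ | $\sqrt{(\ell+d\log\ell)/k}$ |
| $\ell^2\le d\le (k\ell)^{2/3}$ | $d^{1/4}\sqrt{\ell/k}$ | $\sqrt{d\log\ell/k}$ |
| $d\ge (k\ell)^{2/3}$ | $(\ell^2/k)^{1/3}$ | $\sqrt{d\log\ell/k}$ |

The two-sided bound applies where both continuity conditions of [1] hold. The bound from above alone also covers balls that reach outside the support, which is why it costs more.

These results concern the stochastic error. The curse of dimensionality remains in the continuity conditions, and when $d\gg\log n$ the points that satisfy both may carry little mass. We do not revisit the mode estimators of [1], which evaluate $f_k$ only at sample points.

Our proofs borrow from two areas. We compare the volume of a union of balls with the Wills functional of its centers [10]. That this functional controls local Gaussian widths and covering numbers is shown by Mourtada [11], and we reprove the part we need. Combining a net with a local Gaussian width is a familiar scheme for random hyperplane tessellations [12, 13], where Dirksen, Mendelson and Stollenwerk [13] found a similar cubic dependence on the accuracy. The related question of when random balls leave no point of a high-dimensional torus uncovered is studied in [9].

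### 2.2 Other estimators

The cube root is caused by the sharp edge of the ball. In the spirit of the weighted estimates of Biau et al. [14], we let a neighbor's weight fall to zero at the edge. The bound from below and the two-sided bound then hold with error $O(\ell/\sqrt k)$ in every dimension (Theorem 3).

Theorem 4 gives a lower bound for the two-sided guarantee that applies to all estimators. It uses the second moment method, as in [15]. It shows that $f_k$ is optimal up to absolute constants for $d\le\ell^{3/2}$, and that the smoothed estimate is optimal up to a factor $O(\sqrt{\log\ell})$ for all $d$. We do not close this last gap.

## 3 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. from a distribution $\mathcal F$ with density $f$ on $\mathbb R^d$, and let $2\le k\le n$. Balls are closed and Euclidean, and $v_d$ is the volume of the unit ball. All constants $c,C$, including those implicit in $\lesssim$ and $\asymp$, are absolute.

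**Definition 1** ([1]). Let $r_k(x)$ be the distance from $x$ to its $k$-th nearest sample point, and let $f_k(x)=k/(nv_dr_k(x)^d)$. For $\epsilon>0$, let
$$\hat r(\epsilon,x)=\sup\{r: f\le f(x)+\epsilon\text{ on }B(x,r)\},\qquad \check r(\epsilon,x)=\sup\{r: f\ge f(x)-\epsilon\text{ on }B(x,r)\}.$$

**Definition 2** (Guarantees). For an estimate $g$ and $0<\gamma\le1/2$, consider the implications
$$v_d\,\check r(\epsilon,x)^d(f(x)-\epsilon)\ge(1+\gamma)\tfrac kn\ \implies\ g(x)\ge(1-\gamma)(f(x)-\epsilon),\tag{1}$$
$$v_d\,\hat r(\epsilon,x)^d(f(x)+\epsilon)\ge(1-\gamma)\tfrac kn\ \implies\ g(x)\le(1+2\gamma)(f(x)+\epsilon).\tag{2}$$
We say that $g$ satisfies $\mathrm{Low}(\gamma)$ if (1) holds for all $x\in\mathbb R^d$ and $\epsilon>0$, and $\mathrm{Up}(\gamma)$ if (2) does. It satisfies $\mathrm{Both}(\gamma)$ if both conclusions hold whenever both hypotheses hold and $\epsilon\le f(x)/2$.

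Under $\mathrm{Both}(\gamma)$, all such pairs have $|g(x)-f(x)|\le2\gamma f(x)+2\epsilon$. Lemmas 3 and 4 of [1] give these guarantees for $f_k$, with probability $1-\delta$, at $\gamma=16\log(2/\delta)\sqrt{d\log n/k}$.

Our rates are defined for $L\ge1$ by
$$\gamma_{\rm low}(L)=\min\left\{\Big(\frac{L^2}k\Big)^{1/3},\ \sqrt{\frac{L+d\log(1+L/\sqrt d)}k}\right\},\qquad \gamma_{\rm up}(L)=\sqrt{\frac{L+d\log(1+L)}k}.$$
We also set
$$H_L(\eta)=L+d\log\Big(1+\frac{L^2}{d\eta^2}\Big),\qquad \gamma_{\rm soft}(L)=\sqrt{H_L(1)/k}\ \le\ L\sqrt{2/k}.$$
Comparing with each term of the minimum shows that $\gamma_{\rm soft}\le\sqrt2\,\gamma_{\rm low}$ whenever $\gamma_{\rm low}\le1$.

**Balls.** A unit ball changes appreciably when its center moves by $1/\sqrt d$. We therefore write $B_t=B(t/\sqrt d,1)$. With $\tau=\|t-t'\|$,
$$\tfrac12\min\{1,\tau\}\le\frac{\mathrm{vol}(B_t\triangle B_{t'})}{v_d}\le2\tau,\qquad \frac{\mathrm{vol}(B_t\cap B_{t'})}{v_d}\le e^{-\tau^2/8}.\tag{3}$$
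Indeed, the first ratio is $2\,\mathbb P(|Y_1|\le\tau/(2\sqrt d))$ for $Y$ uniform in $B_0$. The density of $Y_1$ is $(v_{d-1}/v_d)(1-y^2)^{(d-1)/2}$, and $d\le2\pi(v_{d-1}/v_d)^2\le d+1$. The intersection, if nonempty, lies in a ball of radius $(1-\tau^2/(4d))^{1/2}$.

**Standard facts.** Let $G,G_1,G_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. Let $w(V)=\mathbb E\sup_{t\in V}\langle t,G\rangle$, and let $\kappa=\sqrt d/\mathbb E\|G\|$, so that $\kappa^2\le\pi/2$.

* **(F1)** For independent uniform unit vectors $\theta_i$ and convex $\Phi$, we have $\mathbb E\Phi(\sqrt d\,\theta_1,\dots,\sqrt d\,\theta_q)\le\mathbb E\Phi(\kappa G_1,\dots,\kappa G_q)$. This is Jensen's inequality, conditionally on the directions of the $G_i$.
* **(F2)** (Gaussian concentration [16].) If $V\subset B(0,\eta)$ and $\lambda>0$, then $\mathbb E\exp(\lambda\sup_{t\in V}\langle t,G\rangle)\le\exp(\lambda w(V)+\lambda^2\eta^2/2)$.
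* **(F3)** (Sudakov; Urysohn [17].) An $\eta$-separated set $V$ has $\log|V|\le Cw(V)^2/\eta^2$. A convex body $K$ has $\mathrm{vol}(K)\le v_d(\kappa w(K)/\sqrt d)^d$.
* **(F4)** (Talagrand's comparison inequality [18, Ch. 8].) Let $(Z_t)_{t\in V}$ be a continuous process with $\mathbb P(|Z_t-Z_{t'}|>A\sqrt u\|t-t'\|)\le2e^{-u}$ for all $t,t'$ and $u>0$. Then $\sup|Z_t-Z_{t'}|\le CA(w(V)+\sqrt u\,\mathrm{diam}V)$ with probability at least $1-2e^{-u}$.
* **(F5)** (Bernoulli minoration [19, Ch. 6].) Let $u_1,\dots,u_M\in[-1,1]^n$ be $a$-separated, and let $\sigma$ be a vector of independent uniform signs. Then $\mathbb E\max_i\langle\sigma,u_i\rangle\ge c\min\{a\sqrt{\log M},a^2\}$. By the Efron-Stein inequality [16], this maximum has variance at most $4\max_i\|u_i\|^2$.

## 4 k-NN density estimation rates

### 4.1 Counting points in a family of balls

We measure the size of a set of centers as follows.

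**Definition 3.** A *profile* for $T\subset\mathbb R^d$ is a nonincreasing function $D:(0,1]\to[1,\infty)$ such that, for every $\eta\in(0,1]$:

1. $D(\eta/2)\le4D(\eta)$;
2. $T$ contains an $\eta$-net of size at most $e^{D(\eta)}$;
3. $w(T\cap B(t,\eta))^2\le\eta^2D(\eta)$ for all $t\in T$.

The first lemma turns a volume bound into a profile. The profile is bounded independently of $d$, because $H_\Lambda(\eta)\le2\Lambda^2/\eta^2$ for $\eta\le1$.

**Lemma 1.** *Let $\Lambda\ge1$. If the balls $B_t$, $t\in T$, lie in a set of volume at most $e^\Lambda v_d$, then $CH_\Lambda$ is a profile for $T$.*

*Proof.* Let $\varphi$ be the density of $2G$. For finite $V\subset T$, put $W(V)=\int\max_{t\in V}\varphi(z-t)\,dz$, and let $P_t$ be the Voronoi cell of $t$ in $V$.

Integrating the standard Gaussian density over $B(0,\sqrt d)$ shows that this ball has volume at most $(2\pi e)^{d/2}$. Hence $\varphi\le(8\pi)^{-d/2}\le1/\mathrm{vol}\,B(0,\sqrt d)$. It follows that $\|2G\|$ stochastically dominates $\|\sqrt d\,Y\|$, where $Y$ is uniform in $B_0$. Both vectors are rotation invariant and $P_t$ is star-shaped about $t$, so
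$$W(V)=\sum_{t\in V}\mathbb P(t+2G\in P_t)\le\sum_{t\in V}\mathbb P(t+\sqrt d\,Y\in P_t)=\frac{\mathrm{vol}\bigcup_{t\in V}B_t}{v_d}\le e^\Lambda.$$

For any $t_0$ we can also write $W(V)=\mathbb E\max_{t\in V}\exp(\langle t-t_0,G\rangle/2-\|t-t_0\|^2/8)$. Jensen's inequality then gives
$$w(T\cap B(t_0,\rho))\le2\Lambda+\rho^2/4\qquad(t_0\in T,\ \rho>0).\tag{4}$$
For $\eta\le1$ this yields $w(T\cap B(t_0,\eta))^2/\eta^2\le\min\{9\Lambda^2/\eta^2,d\}\lesssim H_\Lambda(\eta)$, which is condition 3. Condition 1 follows from $\log(1+4z)\le4\log(1+z)$.

For condition 2, take $\rho^2=32(\Lambda+\log4)$. Suppose $V\subset T$ were $\rho$-separated with $\lfloor2e^\Lambda\rfloor+1$ points. Then $\mathbb P(t+2G\notin P_t)\le(|V|-1)e^{-\rho^2/32}\le1/2$ for each $t\in V$, so $W(V)>e^\Lambda$, which is impossible. Thus $T$ is covered by at most $2e^\Lambda$ pieces $T\cap B(t_0,\rho)$. By (4), each has width at most $22\Lambda$.

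Consider $M$ points of one piece that are $\eta$-separated. Apply Sudakov's inequality to them, and Urysohn's inequality to the convex hull of the $\eta/2$-balls around them. This gives
$$\log M\le\min\Big\{\frac{C\Lambda^2}{\eta^2},\ d\log\Big(1+\frac{C\Lambda}{\eta\sqrt d}\Big)\Big\}\lesssim d\log\Big(1+\frac{\Lambda^2}{d\eta^2}\Big).$$
A maximal $\eta$-separated subset of $T$ is the required net. □

To handle an arbitrary $f$, we thin the sample. Give each $X_i$ a mark $U_i$, drawn independently and uniformly from $(0,f(X_i))$. For a level $h>0$, call $X_i$ *kept* if $U_i\le h$. A kept point has sub-probability density $\min\{f,h\}$.

In the next two lemmas $h$ is fixed, $m\ge nhv_d$, and $N_t$ is the number of kept points in $B_t$. By scaling, they apply to balls of any fixed radius $r$ when $m\ge nhv_dr^d$.

**Lemma 2.** *Let $0\in V\subset B(0,\eta)$ with $0<\eta\le1$. Let $q$ be an integer with $q\ge\max\{2e^{10}m\eta,\ w(V)^2/\eta^2\}$. With probability at least $1-e^{-q}$, every set $B_t\triangle B_0$, $t\in V$, contains fewer than $q$ kept points.*

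*Proof.* Write $y=\rho\theta$ in polar coordinates and put $v=t/\sqrt d$. The ray in direction $\theta$ leaves $B_t$ at radius
$$\langle\theta,v\rangle+\sqrt{1-\|v\|^2+\langle\theta,v\rangle^2}\ \in\ \big[1+\langle\theta,v\rangle-\|v\|^2,\ 1+\langle\theta,v\rangle\big].$$
Set $a=d|\rho-1|$. Set $\vartheta=\theta$ if $\rho>1$, and $\vartheta=-\theta$ otherwise. Every $y\in B_t\triangle B_0$ then satisfies $a\le\sqrt d\langle\vartheta,t\rangle+\eta^2$. If $q$ points lie in one such set, summing over them gives
$$\sum_{i=1}^qa_i\le Q:=q\eta^2+\sup_{t\in V}\Big\langle t,\sqrt d\sum_{i=1}^q\vartheta_i\Big\rangle.\tag{5}$$

Since $\rho^{d-1}\le e^a$, the law of $(a,\vartheta)$ for a kept point is dominated by the product of $2(m/n)e^a\,da$ and the uniform law on the sphere. Integrating over the simplex in (5), the expected number of $q$-sets of kept points satisfying (5) is at most
$$\frac{(2m)^q}{q!}\,\mathbb E\Big[e^Q\frac{Q^q}{q!}\Big]\le\Big(\frac{2em\eta}q\Big)^q\,\mathbb Ee^{2Q/\eta}.$$
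Here the $\vartheta_i$ are independent and uniform, and we used $Q^q/q!\le\eta^qe^{Q/\eta}$. By (F1) and (F2),
$$\mathbb Ee^{2Q/\eta}\le\exp\big(2q\eta+2\kappa\sqrt q\,w(V)/\eta+2\kappa^2q\big)\le e^{8q}.$$
The expected number is therefore at most $e^{-q}$. □

We now chain down to the scale at which Lemma 2 applies.

**Lemma 3.** *Let $D$ be a profile for $T$ with $D(1)\le m$. With probability at least $1-5me^{-D(1)}$,*
$$\sup_{t\in T}|N_t-\mathbb EN_t|\lesssim\sum_{j\ge0}\min\Big\{m2^{-j},\sqrt{m2^{-j}D(2^{-j})}\Big\}.\tag{6}$$

*Proof.* Put $\eta_j=2^{-j}$ and $D_j=D(\eta_j)$. Let $J$ be the largest index with $D_J\le m\eta_J$. Then $J\le\log_2m$, and $D_j\le m\eta_j$ for all $j\le J$. Take $\eta_j$-nets $T_j$ as in Definition 3, and link each point of $T_j$, $j\ge1$, to a nearest point of $T_{j-1}$.

By (3), the increment of $N$ along such a link has variance at most $4m\eta_j$. By Bernstein's inequality, outside an event of probability $2e^{-2D_j}$, it differs from its mean by at most
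$$C\big(\sqrt{m\eta_jD_j}+D_j\big)\lesssim\sqrt{m\eta_jD_j}.$$
The same holds with $j=0$ for each $N_t$, $t\in T_0$. A union bound over levels $0,\dots,J$ costs probability at most $2(J+1)e^{-D(1)}$.

Next apply Lemma 2 around each point of $T_J$, with $\eta=\eta_J$ and $q=\lceil2e^{10}m\eta_J\rceil\ge2D_J$. This costs probability at most $e^{-D(1)}$. Together with (3), it bounds every remaining centered increment by $Cm\eta_J$. Maximality of $J$ gives $m\eta_J<2D_{J+1}\le8D_J$. So $m\eta_J$ is at most a constant times term $J$ of (6). □

### 4.2 Upper bounds on the error

**Theorem 1.** *Let $f$ be any density on $\mathbb R^d$. Let $0<\delta\le1/2$ and $L=\log(n/\delta)$.*

*(a) If $C\gamma_{\rm low}(L)\le\gamma\le1/2$, then with probability at least $1-\delta$, $f_k$ satisfies $\mathrm{Low}(\gamma)$ and $\mathrm{Both}(\gamma)$.*

*(b) If $C\gamma_{\rm up}(L)\le\gamma\le1/2$, then with probability at least $1-\delta$, $f_k$ satisfies $\mathrm{Up}(\gamma)$.*

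*Proof of (a).* Let $m$ be either of the numbers $(1\pm\gamma/2)k$. The assumption implies $\gamma m\ge1$. For $i\in\mathbb Z$, put $h_i=(1+\gamma/4)^i$, define $\rho_i$ by $nh_iv_d\rho_i^d=m$, and let
$$S_i=\{x: f\ge h_i/4\text{ on }B(x,\rho_i)\}.$$

Few of these sets are nonempty. We have
$$1=\int f\ \ge\ \sum_i\frac{h_i-h_{i-1}}4\,\mathrm{vol}\{f\ge h_i/4\},$$
and each nonempty $S_i$ contributes at least $\gamma m/(20n)$. So at most $20n$ are nonempty.

The balls $B(x,\rho_i)$, $x\in S_i$, lie in $\{f\ge h_i/4\}$, whose volume is at most $4/h_i\le4nv_d\rho_i^d$. By Lemma 1, $D=C_1H_L$ is a profile for $\sqrt d\,S_i/\rho_i$. Take $C_1$ large enough that $40n\cdot5me^{-D(1)}\le\delta$. Since $D(1)=C_1k\gamma_{\rm soft}^2$, we have $D(1)\le m$ once $C$ is large. Lemma 3 thus applies simultaneously to all nonempty $S_i$ and both values of $m$.

We bound the sum in (6) in two ways. First, $D(2^{-j})\lesssim L^24^j$, so the sum is at most a constant times
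$$\sum_j\min\{m2^{-j},L\sqrt m\,2^{j/2}\}\lesssim(mL)^{2/3}.$$
Second, with $a=L/\sqrt d$,
$$\sum_{j\ge0}\sqrt{2^{-j}\log(1+a^24^j)}\lesssim\sqrt{\log(1+a)}.$$
For $a\ge1$ this follows from $\log(1+a^24^j)\lesssim(1+j)\log(1+a)$. For $a<1$, term $j$ equals $\sqrt{a\log(1+z_j^2)/z_j}$ with $z_j=a2^j$, and these terms sum to $O(\sqrt a)$.

The sum in (6) is therefore $O(k\gamma_{\rm low})$. Let $N_i(x)$ count the points kept at level $h_i$ in $B(x,\rho_i)$. With probability at least $1-\delta$,
$$|N_i(x)-\mathbb EN_i(x)|\le\gamma k/4\quad\text{for both }m,\text{ all }i,\text{ and all }x\in S_i.\tag{7}$$
We work on this event.

Suppose the hypothesis of (1) holds, with $h=f(x)-\epsilon>0$. Take $m=(1+\gamma/2)k$, and $i$ with $h_i\le h<h_{i+1}$. Then $v_d\rho_i^dh<(1+\gamma)k/n$, so $\rho_i<\check r(\epsilon,x)$. Hence $f\ge h_i$ on $B(x,\rho_i)$, which gives $x\in S_i$ and $\mathbb EN_i(x)=m$. By (7), $N_i(x)>k$. So $r_k(x)\le\rho_i$, and $f_k(x)\ge h/(1+\gamma)\ge(1-\gamma)h$. This proves $\mathrm{Low}(\gamma)$.

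Now suppose both hypotheses hold and $\epsilon\le f(x)/2$. Put $h=f(x)+\epsilon$, and define $\rho$ by $nhv_d\rho^d=(1-\gamma)k$, so that $\rho\le\hat r(\epsilon,x)$. Take $m=(1-\gamma/2)k$, and $i$ with $h_{i-1}<h\le h_i$. Then $\rho<\rho_i<\check r(\epsilon,x)$. On $B(x,\rho_i)$ we have $f\ge f(x)-\epsilon\ge h/3\ge h_i/4$. Hence $x\in S_i$, and (7) gives $N_i(x)<k$.

Every sample point at distance less than $\rho$ from $x$ is kept at level $h_i$. So $r_k(x)\ge\rho$, and $f_k(x)\le h/(1-\gamma)\le(1+2\gamma)h$. This proves $\mathrm{Both}(\gamma)$.

*Proof of (b).* The balls need no longer lie in a level set, so we locate them using a few sample points. Put $m=(1-\gamma)k$ and $s=\lceil d/L\rceil$.

Suppose (2) fails at $(x,\epsilon)$. Then $nv_dr_k(x)^d(f(x)+\epsilon)<m$, so $r_k(x)<\hat r(\epsilon,x)$. The $k$ nearest neighbors of $x$ therefore have marks at most $f(x)+\epsilon$. Let $h=U_{i_0}$ be the largest of their marks, and define $r\ge r_k(x)$ by $nhv_dr^d=m$.

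Let $z$ be the projection of $x$ onto the convex hull of these neighbors. All of them lie in $B(z,r)$ and are kept at level $h$. Following Maurey, draw $s$ of them independently, with weights that represent $z$ as a convex combination. Their average has expected squared distance at most $r^2/s$ from $z$. So some average $\bar X$ of points $X_{i_1},\dots,X_{i_s}$ satisfies $\|z-\bar X\|\le r\sqrt{L/d}$.

There are at most $n^{s+1}\le e^{d+2L}$ tuples $(i_0,\dots,i_s)$. Fix one and condition on its marked points. These determine $h$, $r$ and $\bar X$, and the other marked points remain i.i.d. After translation and scaling, the possible centers form the set $B(0,\sqrt L)$. By the volumetric bound on nets, this set has the profile
$$D(\eta)=C_1\big(L+d\log(1+2\sqrt L/\eta)\big),\qquad D(2^{-j})\lesssim(1+j)\,k\gamma_{\rm up}^2.$$

Apply Lemma 3 to the other points. For large $C_1$, the failure probabilities sum to at most $\delta$ over all tuples. Outside these events, each ball under consideration contains at most $s+1+m+O(k\gamma_{\rm up})$ kept points. Since $s+1\le d+1\lesssim k\gamma_{\rm up}$, this is less than $k$ when $C$ is large. Hence (2) cannot fail. □

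### 4.3 Matching examples

In this section and in Section 5.2, $\ell=\log n$, and $n$ exceeds a large absolute constant. We first show that the covering bound of Lemma 1 is attained.

**Lemma 4.** *Let $0<p\le n^{-1/20}$ and $0<b\le\sqrt\ell$. There are a finite $b$-separated set $T$ with $\log|T|\ge cH_\ell(b)$, and a convex body $K$ of volume $v_d/p$ that contains every $B_t$, $t\in T$.*

*Proof.* A convex body can be enlarged, so volume at most $v_d/p$ suffices. We give one construction for each term of $H_\ell(b)$ and keep the larger.

For the first term, place $\lfloor1/(2p\sqrt\ell)\rfloor\ge e^{c\ell}$ points on a line, spaced $\sqrt\ell$ apart. The convex hull of their balls has volume at most $v_d+v_{d-1}/(2p\sqrt d)\le v_d/p$.

For the second, let $A=\ell/(40b)\ge2$ and $d'=\min\{d,\lfloor A^2/4\rfloor\}$. Let $T$ be a maximal $b$-separated subset of a $d'$-dimensional ball of radius $\ell/(40\sqrt{d'})$. Then
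$$\log|T|\ge d'\log(A/\sqrt{d'})\gtrsim d\log(1+A^2/d)\gtrsim d\log\big(1+\ell^2/(db^2)\big).$$
Also $w(T)\le\ell/40$. By Urysohn's inequality, the convex hull of the balls has volume at most $v_d(1+\kappa w(T)/d)^d\le v_de^{\ell/20}\le v_d/p$. □

The next lemma produces deviations of a prescribed sign.

**Lemma 5.** *Let $1\le m\le n/4$ and $M\ge2$. Suppose sets $A_1,\dots,A_M$ satisfy $m-1\le n\mathcal F(A_i)\le m$, and $n\mathcal F(A_i\triangle A_j)\ge s>0$ for $i\ne j$. Let $N(A)$ be the number of sample points in $A$. With probability at least $3/4$,*
$$\max_i\,(N(A_i)-m)\ge c\min\{s,\sqrt{s\log M}\}-C\sqrt m.$$
*The same holds for $\max_i(m-N(A_i))$.*

*Proof.* Note that $s\le2m$. If $s$ or $M$ is below a large absolute constant, Chebyshev's inequality for $N(A_1)$ suffices. Otherwise, discard sets until $\log M\le s/64$. This changes the minimum by at most a constant factor.

Generate the sample from two independent samples $X',X''$ and independent signs $\sigma_l$, taking $X_l=X_l'$ if $\sigma_l=1$ and $X_l=X_l''$ otherwise. Then
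$$N(A_i)=\tfrac12\big(N'(A_i)+N''(A_i)\big)+\tfrac12\langle\sigma,u_i\rangle,\qquad u_i=\big(\mathbf 1_{A_i}(X_l')-\mathbf 1_{A_i}(X_l'')\big)_{l\le n}.$$

The quantity $\|u_i-u_j\|^2$ is at least the number of $l$ with $X_l'\in A_i\triangle A_j$ and $X_l''\notin A_i\cup A_j$. This number is binomial with mean at least $s/2$. So all pairs satisfy $\|u_i-u_j\|^2\ge s/4$, except with probability at most $M^2e^{-s/16}\le0.05$.

Call $i$ typical if $\frac12(N'(A_i)+N''(A_i))$ is within $10\sqrt m$ of $m$. By Chebyshev's inequality, each $i$ is typical with probability at least $0.99$. So at least half are typical with probability at least $0.98$. A typical $i$ has $\|u_i\|^2\le22m$.

Condition on $X',X''$, and apply (F5) to the typical $u_i$. The maximum of $\langle\sigma,u_i\rangle$ has mean at least $c\min\{s,\sqrt{s\log M}\}$ and variance at most $88m$. Chebyshev's inequality gives the first claim, and replacing $\sigma$ by $-\sigma$ gives the second. □

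**Theorem 2.** *There are absolute constants $c,k_0>0$ such that the following holds for all $d\ge1$ and $k_0\le k\le n^{9/10}$.*

*(a) If $0<\gamma\le c\min\{1,\gamma_{\rm low}(\ell)\}$, there is a uniform density on a convex body for which, with probability at least $3/4$, $f_k$ satisfies neither $\mathrm{Low}(\gamma)$ nor $\mathrm{Both}(\gamma)$.*

*(b) If $0<\gamma\le c\min\{1,\gamma_{\rm up}(\ell)\}$, there is such a density for which, with probability at least $3/4$, $f_k$ violates $\mathrm{Up}(\gamma)$.*

*Proof of (a).* Let $m=(1+3\gamma)k\le2k$ and $p=m/n$. For $b\le1$, take $T,K$ from Lemma 4, and let $f$ be uniform on $K$, with height $h=p/v_d$. By (3), Lemma 5 applies to the balls $B_t$ with $s=mb/2$. So with probability at least $3/4$, some $t\in T$ has
$$m-N(B_t)\ge c'k\min\big\{b,\sqrt{bH_\ell(b)/k}\big\}-C\sqrt k.\tag{8}$$

We choose $b$ so that this minimum is at least a constant times $\min\{1,\gamma_{\rm low}\}$. Put $a=\ell/\sqrt d$ and $\beta=(\ell^2/k)^{1/3}$. If $a\ge1$, take $b=1$ and use $H_\ell(1)\ge\ell+d\log(1+a)$.

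If $a<1$, take $b=\min\{1,\max\{a,\beta\}\}$. Since $b\ge a$, we have $H_\ell(b)\gtrsim\ell^2/b^2$. The minimum in (8) is then at least a constant times
$$\min\{b,\sqrt{\beta^3/b}\}=\begin{cases}1&\text{if }\beta\ge1,\\ \beta&\text{if }a\le\beta<1,\\ (\ell\sqrt d/k)^{1/2}&\text{if }\beta<a.\end{cases}$$
The last value is at least $\gamma_{\rm low}/\sqrt2$, because $\ell+d\log(1+a)\le2\ell\sqrt d$.

Since $\sqrt k\min\{1,\gamma_{\rm low}\}\ge\min\{\sqrt k,\sqrt\ell\}$, the term $C\sqrt k$ in (8) is absorbed when $k_0$ is large. For small $c$, the right side of (8) then exceeds $3\gamma k$, so $N(B_t)<k$.

At $x=t/\sqrt d$ we obtain $f_k(x)<h/(1+3\gamma)<(1-\gamma)h$. We also have $\check r(\epsilon,x)\ge1$ and $\hat r(\epsilon,x)=\infty$. For small $\epsilon$, both hypotheses hold and the conclusion of (1) fails.

*Proof of (b).* Let $m=k/(1+3\gamma)$, $p=m/n$, and $\lambda=\log(1/p)\ge\ell/20$. Lemma 4 with $b=1$ gives one pair $T,K$, with $\log|T|\ge c'\ell$.

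For a second pair, let $K=B(0,e^{\lambda/d})$, which has volume $v_d/p$. Let $T$ be a maximal $1$-separated subset of $B(0,\ell^{1/4})$, so that $\log|T|\ge(d/4)\log\ell$. Since $\|t\|^2\le\sqrt\ell\le\lambda$, the centers $t/\sqrt d$ lie in $K$.

These balls may protrude from $K$, but only slightly. Let $Y$ be uniform in $B_0$. If $t/\sqrt d+Y\notin K$, then $\|t/\sqrt d+Y\|^2>1+2\lambda/d$, which forces $\sqrt d\langle t,Y/\|Y\|\rangle>\lambda/2$. By (F1) and a Chernoff bound, this has probability at most $\exp(-\lambda^2/(8\kappa^2\sqrt\ell))\le1/n$.

Keep the pair with the larger $T$, so that $\log|T|\gtrsim k\gamma_{\rm up}^2$. Let $f$ be uniform on $K$, with height $h=p/v_d$. Then $m-1\le n\mathcal F(B_t)\le m$, and Lemma 5 applies with $s=m/2-2\ge m/4$.

As in (a), with probability at least $3/4$ some $B_t$ contains at least $m+3\gamma k\ge k$ points. At its center $x$ we have $f(x)=h$, $\hat r(\epsilon,x)=\infty$, and $f_k(x)\ge(1+3\gamma)h$. So (2) fails for small $\epsilon$. □

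## 5 Other estimators

### 5.1 A smoothed estimate

Moving $t$ by $\eta$ changes $N_t$ by an amount with variance of order $m\eta$. A weight that vanishes at the edge of the ball reduces this to $m\eta^2$.

**Definition 4.** Let $\psi(y)=2(1-\|y\|^d)_+$, so that $\int\psi=v_d$. Define
$$r_k^\circ(x)=\inf\Big\{r>0:\sum_{i=1}^n\psi\Big(\frac{X_i-x}r\Big)\ge k\Big\},\qquad f_k^\circ(x)=\frac k{nv_d\,r_k^\circ(x)^d}.$$

In the setting of Lemma 3, let $N_t^\circ$ be the sum of $\psi(X_i-t/\sqrt d)$ over the kept points.

**Lemma 6.** *Let $D$ be a profile for $T$ with $D(1)\le m$. With probability at least $1-9me^{-D(1)}$, we have $\sup_{t\in T}|N_t^\circ-\mathbb EN_t^\circ|\lesssim\sqrt{mD(1)}$.*

*Proof.* Fix $t\ne t'$ in $T$, and put
$$\xi_i=\frac{\psi(X_i-t/\sqrt d)-\psi(X_i-t'/\sqrt d)}{5\|t-t'\|}\,\mathbf 1\{U_i\le h\}.$$
The numerator is an average of directional derivatives of $\psi$ along a segment. The gradient of $\psi$ is radial, is supported in $B_0$, and has norm at most $2d$. Apply Jensen's inequality to $z\mapsto e^{z^2}-1$, integrate over $\mathbb R^d$, and use (F1). For a uniform unit vector $\theta$, this gives
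$$n\,\mathbb E(e^{\xi_1^2}-1)\le m\,\mathbb E\big(e^{4d\langle\theta,e_1\rangle^2/25}-1\big)\le m\big((1-8\kappa^2/25)^{-1/2}-1\big)\le m.\tag{9}$$

Let $S=\sum_i(\xi_i-\mathbb E\xi_i)$. For $|\lambda|\le1$, we have $e^{\lambda z}-1-\lambda z\le\lambda^2(e^{z^2}-1)$. So (9) gives $\mathbb Ee^{\lambda S}\le e^{\lambda^2m}$, and hence $\mathbb P(|S|>2\sqrt{mu})\le2e^{-u}$ for $u\le m$.

For $u>m$ we use the event $\Omega$ of Lemma 3. On $\Omega$ every $N_t$ is at most $Cm$, so at most $2Cm$ of the $\xi_i$ are nonzero. By (9), $\mathbb P(\sum_i\xi_i^2>2u)\le e^{m-2u}\le e^{-u}$. Also $n\,\mathbb P(\xi_1\ne0)\le2m$, so (9) gives $n\mathbb E|\xi_1|\le\sqrt2\,m$. By Cauchy-Schwarz, $\mathbb P(\Omega,\ |S|>C'\sqrt{mu})\le e^{-u}$.

Thus $Z_t=(N_t^\circ-\mathbb EN_t^\circ)\mathbf 1_\Omega$ satisfies the hypothesis of (F4) with $A\lesssim\sqrt m$. Take a $1$-net of $T$ of size at most $e^{D(1)}$, and let $u=2D(1)$. For each net point $t_0$, apply (F4) on $T\cap B(t_0,1)$, which has width at most $\sqrt{D(1)}$. Apply Bernstein's inequality to $N_{t_0}^\circ$. Each gives a bound $O(\sqrt{mD(1)})$ with failure probability at most $2e^{-u}$. A union bound completes the proof. □

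**Theorem 3.** *Let $f$ be any density on $\mathbb R^d$. Let $0<\delta\le1/2$ and $L=\log(n/\delta)$. If $C\gamma_{\rm soft}(L)\le\gamma\le1/2$, then with probability at least $1-\delta$, $f_k^\circ$ satisfies $\mathrm{Low}(\gamma)$ and $\mathrm{Both}(\gamma)$.*

*Proof.* Follow the proof of Theorem 1(a), with Lemma 6 in place of Lemma 3. Since $\sqrt{mD(1)}\lesssim k\gamma_{\rm soft}$, we obtain (7) for the weighted counts. The rest of that proof uses three properties, all of which the weighted counts share:

* They are nondecreasing in the radius.
* They involve only points in the ball.
* Their mean is at most $m$, with equality when $f\ge h_i$ on the ball. □

### 5.2 A lower bound for all estimators

**Theorem 4.** *There are absolute constants $c,k_0>0$ such that the following holds for all $d\ge1$ and $k_0\le k\le n^{9/10}$. Suppose*
$$0<\gamma\le c\min\Big\{1,\sqrt{H_\ell(\sqrt{\log\ell})/k}\Big\}.$$
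*Then for every estimator $g$ there is a density under which $g$ satisfies $\mathrm{Both}(\gamma)$ with probability less than $3/4$.*

*Proof.* Let $m=2k$, $p=m/n$, and $b=\sqrt{24\log\ell}$. Take $T,K$ from Lemma 4. Then $M=|T|$ satisfies $\log M\gtrsim H_\ell(\sqrt{\log\ell})$. By (3), distinct balls $B_t$ overlap in at most a fraction $\ell^{-3}$ of their volume.

Let $f^0$ be uniform on $K$, with height $h=p/v_d$. With $\alpha=8\gamma$, define the densities
$$f^t=f^0\cdot\big(1+\alpha(\mathbf 1_{B_t}-p)\big),\qquad t\in T.$$
Let $P_0$ be the law of the sample under $f^0$, and let $\bar P$ be the average of its laws under the $f^t$. For small $c$, we have $\alpha^2m\le\min\{\frac12\log M,\ell^2\}$. Hence
$$1+\chi^2(\bar P,P_0)=\frac1{M^2}\sum_{t,t'}\Big(1+\alpha^2\big(h\,\mathrm{vol}(B_t\cap B_{t'})-p^2\big)\Big)^n\le\frac{e^{\alpha^2m}}M+e^{\alpha^2m/\ell^3}<2.$$
So the total variation distance between $\bar P$ and $P_0$ is less than $1/2$.

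At $x_t=t/\sqrt d$, both hypotheses of Definition 2 hold for all small $\epsilon$, under $f^0$ and under $f^t$. Under $f^0$, $\mathrm{Both}(\gamma)$ therefore implies $\max_tg(x_t)\le(1+2\gamma)h$. Under $f^t$ it implies
$$g(x_t)\ge(1-\gamma)(1+6\gamma)h>(1+2\gamma)h.$$
If $\mathrm{Both}(\gamma)$ had probability at least $3/4$ under each of these densities, the event $\{\max_tg(x_t)>(1+2\gamma)h\}$ would have probability at most $1/4$ under $P_0$ and at least $3/4$ under $\bar P$. This contradicts the bound on total variation. □

For $d\le\ell^{3/2}$, we have $H_\ell(\sqrt{\log\ell})\asymp\ell+d\log\ell$, so Theorem 4 matches Theorem 1. For every $d$, concavity gives $H_\ell(1)\le(\log\ell)\,H_\ell(\sqrt{\log\ell})$, so it matches Theorem 3 up to a factor $O(\sqrt{\log\ell})$.

In particular, when $d\ge\log^2n$, order $\log^2n$ neighbors suffice for the two-sided guarantee at a small constant relative error. Every estimator needs $k\gtrsim\log^2n/\log\log n$.
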